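# Thompson Sampling is Minimax Optimal for Every Policy Class in Adversarial Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study contextual bandits against an adaptive adversary, where the learner competes with an arbitrary class of possibly randomized policies. A standard way to bound the minimax regret $V_T$ is through the worst-case Bayesian regret $B_T$ of Thompson sampling, since $V_T\le B_T$. We show that this step loses almost nothing. For every class and every horizon, $B_T\le 2V_T$, and the constant $2$ cannot be improved. For every nontrivial finite class, $B_T/V_T\to1$. Our method also determines the leading constants of three classical problems. The minimax regret is $\frac12\sqrt T-O(\log T)$ with two arms, and $(1-o(1))\sqrt{KT}$ with $K$ arms as $K$ and $T/K$ grow. With $K$ arms and $N$ experts it is $(1+o(1))\sqrt{(K-1)T\ln(N/K)/2}$, as first $T$ and then $N/K$ grow.

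## 1 Introduction

In an adversarial contextual bandit, a learner repeatedly observes a context, picks one of $K$ actions, and sees the reward of that action only. Its performance is compared with that of a class $\Pi$ of policies. The best achievable regret depends on the structure of $\Pi$, and bounds in terms of cardinality or covering numbers can be loose for a particular class.

A general route to upper bounds is minimax duality. One lets the adversary commit to a known prior and analyzes a Bayesian algorithm, usually Thompson sampling. This algorithm follows each policy with its posterior probability and never weighs how informative an action is. How much does it lose? Is there a policy class for which its worst-case regret is much larger than the minimax regret?

We show that against adaptive adversaries there is none. Our first result (Theorem 3 in Section 3) is a lower bound: for every class, every algorithm can be forced to suffer half the worst-case regret of Thompson sampling. The adversary lowers the mean reward of each action by the value of the information that the action reveals, so that the learner gains nothing by choosing among them.

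Our second result (Theorem 5 in Section 4) removes the factor of two for long horizons. An asymptotically exact lower bound for all algorithms can therefore be proved by following a single algorithm in a single environment. Section 5 uses these tools to compute leading constants. Our contributions are:

1) A characterization of the minimax regret of every policy class, for all $K$ and $T$, within a factor of two. This factor is the best possible for Thompson sampling.

2) A proof that Thompson sampling attains the optimal leading constant for every finite class.

3) The leading constants for two-armed bandits, many-armed bandits, and bandits with expert advice. This includes the bound $\sqrt{KT}$ for all $K$ and $T$, where the best earlier bound known to us is $\sqrt{2KT}$.

**Related Work.** Russo and Van Roy (2016) analyzed the algorithm of Thompson (1933) by comparing regret with information gain. Bubeck et al. (2015) carried this analysis to adversarial problems through minimax duality. Lattimore and Szepesvári (2019) replaced entropy by general potentials and obtained $\sqrt{2KT}$ for $K$ arms from the square-root potential, which we also use. Zimmert and Lattimore (2019) gave an efficient algorithm with the same leading term. The order $\sqrt{KT}$ is due to Auer et al. (2002) and Audibert and Bubeck (2009). With $N$ experts the order is $\sqrt{KT\log(N/K)}$ (Kale, 2014; Chase et al., 2025). These results leave the constants undetermined.

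For general classes, Foster and Krishnamurthy (2018) give upper bounds through sequential covers. Lattimore (2022) and Foster et al. (2022) relate minimax regret to optimized information ratios and similar quantities in more general feedback models, with gaps larger than a universal constant. Sellke and Valiant (2026) prove a factor-two guarantee for Thompson sampling under a different criterion, the number of mistakes.

With full information, leading constants go back to Cover (1965) and Cesa-Bianchi et al. (1997). The closest work in spirit is that of Gravin et al. (2016), who use adversaries that make all actions equally good and identify probability matching as an optimal strategy. With bandit feedback the adversary must also balance what the actions reveal. Our use of a value function that is concave in the prior follows Aumann and Maschler (1995). Smoothing a value function in order to expand it is a technique from numerical analysis (Krylov, 2000).

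## 2 Problem Setup and Preliminaries

Let $\mathcal X$ be a set of contexts, and let $\Pi=\{\pi_\theta:\theta\in\Theta\}$ be a class of maps from $\mathcal X$ to the simplex $\Delta_K$. A deterministic adversary maps the past actions $a_1,\dots,a_{t-1}$ to a context $x_t$ and a reward vector $r_t\in[0,1]^K$. An adversary $\mathcal E$ is a finite mixture of deterministic ones. A learner $\mathcal A$ maps the history $H_t=(x_1,a_1,r_1(a_1),\dots,x_t)$ to a distribution from which $a_t$ is drawn. The regret, also called pseudo-regret, and its minimax value are
$$R_T(\mathcal A,\mathcal E,\theta)=\mathbb E\sum_{t=1}^T\big[\langle\pi_\theta(x_t),r_t\rangle-r_t(a_t)\big],\qquad V_T=\inf_{\mathcal A}\sup_{\mathcal E,\theta}R_T(\mathcal A,\mathcal E,\theta).$$

A *prior* $P$ is a finitely supported distribution on pairs $(\theta,\mathcal E)$.

> **Algorithm 1: Thompson sampling, $\mathrm{TS}_P$.** For $t=1,\dots,T$:
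> 1. Receive $x_t$ and compute the posterior law $\nu_t$ of $\theta$ given $H_t$.
> 2. Draw $\theta_t\sim\nu_t$, play $a_t\sim\pi_{\theta_t}(x_t)$, and observe $r_t(a_t)$.

Its worst-case Bayesian regret is $B_T=\sup_P\mathbb E_P\,R_T(\mathrm{TS}_P,\mathcal E,\theta)$.

**Remark 1.** If $P$ is supported on fixed sequences and $\theta$ is the best policy in hindsight, Algorithm 1 is the usual Thompson sampling. Our upper bounds therefore cover oblivious adversaries, while our lower bounds use adaptivity. Optimality refers throughout to $B_T$, in which the algorithm is given the true prior.

**Lemma 1 (Duality).** $V_T=\sup_P\inf_{\mathcal A}\mathbb E_P R_T(\mathcal A,\mathcal E,\theta)$. In particular, $V_T\le B_T$.

**Notation.** Suppose that $\Theta=[N]$. Products of vectors are coordinatewise, $\|\cdot\|$ is the sup norm, and $|\cdot|$ is the $\ell_1$ norm. Given $\nu\in\Delta_N$ and a context $x$, put
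$$\pi_a(\theta)=\pi_\theta(x)_a,\qquad p_a=\langle\nu,\pi_a\rangle,\qquad \nu^a=\nu\pi_a/p_a,\qquad g_a(f)=\langle\nu^a-\nu,f\rangle,$$
with $\nu^a=\nu$ if $p_a=0$. The linear functional $g_a$ vanishes on constants.

A *potential* is a concave, positively homogeneous function $W:\mathbb R_+^N\to\mathbb R$. A concave function on $\Delta_N$ is identified with its homogeneous extension. For $f\in[0,1]^N$ define
$$J_W(\nu,f)=W(\nu)-W(\nu f)-W(\nu(1-f)).$$
For $\nu\in\Delta_N$ this equals $W(\nu)-\mathbb E W(\nu^+)$, where $\nu^+$ is the posterior after observing a coin of bias $f(\theta)$. It is nonnegative, convex in $f$, and zero for constant $f$.

**Lemma 2 (Regret of Thompson sampling).** Fix a prior and run Algorithm 1. Let $f_{t,a}(\theta)=\mathbb E[r_t(a)\mid H_t,\theta]$, and in round $t$ define $p_a,g_a$ from $(\nu_t,x_t)$.

(i) The Bayesian regret equals $\mathbb E\sum_t\sum_a p_a g_a(f_{t,a})$.

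(ii) For any nonnegative potentials $W_0,\dots,W_T$, writing $n=T-t+1$,
$$\mathbb E\sum_{t=1}^T\Big[W_n(\nu_t)-W_{n-1}(\nu_t)+\sum_a p_aJ_{W_{n-1}}(\nu_t,f_{t,a})\Big]\le\sup_{\Delta_N}W_T.$$

Both lemmas are variants of standard facts. Appendix A contains complete proofs of all our statements.

## 3 A lower bound for every policy class

One might expect a learner that seeks out informative actions to do much better than Thompson sampling on a suitable class. The following theorem rules this out.

**Theorem 3 (Factor two).** For every policy class, finite or infinite, and all $K$ and $T$,
$$\tfrac12B_T\le V_T\le B_T.$$
The constant $\frac12$ cannot be replaced by a larger one.

The proof uses the Bayesian value of the game as a potential. For $\nu\in\mathbb R_+^N$ let
$$v_n(\nu)=\sup_{\mathcal E_1,\dots,\mathcal E_N}\ \inf_{\mathcal A}\ \sum_\theta\nu_\theta R_n(\mathcal A,\mathcal E_\theta,\theta).$$

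**Lemma 4 (Equalization).** Each $v_n$ is a potential, is $n$-Lipschitz in $\ell_1$, and satisfies $0\le v_n(\nu)\le|\nu|V_n$. Moreover, let $L\le v_{n-1}$ be a potential. For every $\nu\in\Delta_N$, every context, all $f_1,\dots,f_K\in[0,1]^N$ and all $\tau_a\ge\|f_a-\frac12\|$,
$$v_n(\nu)\ge L(\nu)+\sum_a p_a\,\frac{\big(g_a(f_a)-J_L(\nu,f_a)\big)_+}{1+2\tau_a}.\tag{1}$$

**Proof sketch.** Suppose that action $a$ has a Bernoulli reward with mean $f_a(\theta)$. Its worth to the learner is its mean reward plus its information value, $\langle\nu,f_a\rangle+J_L(\nu,f_a)$. The adversary would like to shift the rewards until all actions are worth the same, but the information value can far exceed the reward range.

The adversary therefore makes constant every action with $J_L\ge g_a$. The worth of each remaining action lies between $\langle\nu,f_a\rangle$ and $\langle\nu^a,f_a\rangle$, hence within the range of $f_a$. Shrinking $f_a$ by the factor $1+2\tau_a$ then leaves room for the shift, which gives (1). Taking $L=v_{n-1}$ and $\tau_a=\frac12$, and summing with Lemma 2, gives Theorem 3.

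## 4 Asymptotic optimality of Thompson sampling

The factor of two disappears when the horizon is long.

**Theorem 5 (Additive bound).** For every $N$ there is a constant $C_N$ such that, for every class of $N$ policies, every $K$ and every $T\ge2$,
$$V_T\le B_T\le V_T+C_N\,T^{2/5}\ln T.$$

**Corollary 6.** If $\Pi$ is finite and contains two different policies, then $B_T/V_T\to1$.

*Proof.* Suppose that two policies give action $a$ probabilities $u>u'$ at context $x$. Always show $x$, give $a$ independent fair-coin rewards, and give the other actions reward $\frac12$. Every learner earns $T/2$ in expectation. The better of the two policies earns $T/2+(u-u')\,\mathbb E(\mathrm{Bin}(T,\frac12)-T/2)_+$. Thus $V_T=\Omega(\sqrt T)$, and Theorem 5 applies. ∎

**Proof sketch for Theorem 5.** Inequality (1) loses almost nothing when each $f_a$ is close to $\frac12$. This can fail in two ways.

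First, $f_a$ may vary strongly with $\theta$. Such observations are very informative, and a logarithmic potential shows that they are rare.

Second, $f_a$ may be close to a constant other than $\frac12$. For a smooth potential, recentering at $\frac12$ reduces the information value to second order, because a fair coin has the largest variance. The function $v_n$ need not be smooth, so we average it over small multiplicative perturbations of the prior. These commute with Bayes' rule, and so they approximately preserve (1).

## 5 Optimal leading constants

### 5.1 Multi-armed bandits

Here there is one context, and $\Pi$ consists of the $K$ constant deterministic policies.

**Theorem 7.** For $K=2$ and all $T\ge1$,
$$\tfrac12\sqrt T-\ln T-\tfrac32\le V_T\le B_T\le\tfrac12\sqrt T.$$
For all $T\ge K\ge2$,
$$\sqrt{KT}-\sqrt T-2K\ln(eT/K)\le V_T\le B_T\le\sqrt{KT}.$$
The last upper bound also holds for $T<K$.

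**Proof sketch.** With $n$ rounds left, we use the potential $\sqrt{n\nu_1\nu_2}$ for two arms and $\sqrt n\sum_a\sqrt{\nu_a}$ for $K$ arms. Letting the potential shrink with the remaining time saves the factor $\sqrt2$ over the earlier bound. Lemma 4, applied to the same potentials up to additive terms, gives the lower bounds.

### 5.2 Bandits with expert advice

Here a context is an arbitrary list of $N$ distributions on $[K]$, and $\pi_\theta$ follows the $\theta$-th of them.

**Theorem 8.** For every $\epsilon>0$ there is $\rho_0$ with the following property. If $K\ge2$, $N\ge\rho_0K$ and $T\ge T_0(N,\epsilon)$, then
$$1-\epsilon\le\frac{V_T}{\sqrt{(K-1)\,T\ln(N/K)/2}}\le1+\epsilon.$$
The same holds for $B_T$, and the upper bounds hold for all $T$.

**Proof sketch.** The upper bound uses a potential that behaves like entropy on small weights and like the square root on large ones. For the lower bound, Theorem 5 lets us consider Thompson sampling alone. The adversary splits the experts into $K$ groups of nearly equal posterior mass and gives a small bonus to the group containing $\theta$.

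**Remark 2.** With full information the corresponding value is $\sqrt{T\ln N/2}$ (Cesa-Bianchi et al., 1997). For fixed $K$ and many experts, bandit feedback therefore costs asymptotically the factor $\sqrt{K-1}$. With two actions it costs nothing to leading order.

## 6 Conclusions and Future Work

Against adaptive adversaries, the worst-case Bayesian regret of Thompson sampling determines the minimax regret within a factor of two for every policy class, and to leading order for every finite class. We have not determined the constants for oblivious adversaries, or the exact constant for a fixed number $K\ge3$ of arms. Our upper bounds on $V_T$ pass through duality, so it would also be useful to find efficient prior-free algorithms that attain them.

# Supplementary Material

## A Proofs

### A.1 Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Let $c$ be the right-hand side. Clearly $V_T\ge c$. Let $F$ be a finite set of pairs $(\theta,\mathcal E)$. Only finitely many histories can occur against $F$. By von Neumann's minimax theorem and Kuhn's equivalence of mixed and behavioral strategies, some learner has regret at most $c$ on all of $F$.

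These learners form a closed subset of the compact product space $\prod_H\Delta_K$, indexed by histories. By the finite intersection property, one learner has regret at most $c$ on all pairs. ∎

**Proof of Lemma 2.** Given $H_t$, the action $a_t$ has law $p$ and is independent of $(\theta,r_t)$. The conditional mean reward of the comparator is $\sum_ap_a\langle\nu_t^a,f_{t,a}\rangle$, and that of the learner is $\sum_ap_a\langle\nu_t,f_{t,a}\rangle$. This proves (i). The value of $f_{t,a}(\theta)$ is irrelevant when $\nu_t(\theta)=0$.

For (ii), let $H_{T+1}$ be the final history. Toss an auxiliary coin $b$ of bias $r_t(a_t)$, shown to neither player. Given $H_{t+1}$, it is independent of $\theta$. Hence the law $\nu^+$ of $\theta$ given $(H_t,a_t,b)$ equals $\mathbb E[\nu_{t+1}\mid H_t,a_t,b]$. Given $H_t$, $a_t=a$ and $\theta$, the coin has bias $f_{t,a}(\theta)$. Jensen's inequality now gives, for every potential $W$,
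$$\mathbb E[W(\nu_{t+1})\mid H_t,a_t=a]\le W(\nu_t)-J_W(\nu_t,f_{t,a}).$$
So the $t$-th bracket in (ii) is at most $W_n(\nu_t)-\mathbb E[W_{n-1}(\nu_{t+1})\mid H_t]$. The sum telescopes, and $W_0\ge0$. ∎

### A.2 Proof of Lemma 4

**Properties of $v_n$.** Homogeneity and $v_n(\nu)\le|\nu|V_n$ follow from the definition. Zero rewards give $v_n\ge0$, and $|R_n|\le n$ gives the Lipschitz bound.

Given families $(\mathcal E_\theta)$ and $(\mathcal E'_\theta)$ for $\nu$ and $\nu'$, mix $\mathcal E_\theta$ with $\mathcal E'_\theta$ in the proportion $\nu_\theta:\nu'_\theta$. The objective at $\nu+\nu'$ is then the sum of the two objectives. Thus $v_n(\nu+\nu')\ge v_n(\nu)+v_n(\nu')$, and $v_n$ is concave.

**One round.** Take any $\tilde f_1,\dots,\tilde f_K\in[0,1]^N$. The adversary $\mathcal E_\theta$ shows the given context and draws independent rewards $r_1(a)\sim\mathrm{Ber}(\tilde f_a(\theta))$. Suppose the learner plays $a$. If $r_1(a)=1$, the adversary continues as the $\theta$-th member of a family that nearly attains $v_{n-1}(\nu\tilde f_a)$. Otherwise it uses a family that nearly attains $v_{n-1}(\nu(1-\tilde f_a))$.

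Up to an arbitrarily small error, a learner that starts with $a$ has weighted regret at least
$$\sum_bp_b\langle\nu^b,\tilde f_b\rangle-\langle\nu,\tilde f_a\rangle+L(\nu\tilde f_a)+L(\nu(1-\tilde f_a)).$$
A randomized first action averages these quantities. Therefore
$$v_n(\nu)\ge L(\nu)+\sum_ap_a\langle\nu^a,\tilde f_a\rangle-\max_a\big[\langle\nu,\tilde f_a\rangle+J_L(\nu,\tilde f_a)\big].\tag{2}$$

**Choice of rewards.** Write $J_a=J_L(\nu,f_a)$. If $g_a(f_a)\le J_a$, set $\tilde f_a=\frac12$. Otherwise set
$$y=\langle\nu,f_a\rangle+J_a,\qquad\rho=\frac1{1+2\tau_a},\qquad\tilde f_a=\tfrac12+\rho(f_a-y).$$
In this case $\langle\nu,f_a\rangle\le y\le\langle\nu^a,f_a\rangle$. So $|y-\frac12|\le\tau_a$, which implies $0\le\frac12-\rho y\le1-\rho$. Thus $\tilde f_a$ is a convex combination of $f_a$, with weight $\rho$, and a constant in $[0,1]$. It follows that $\tilde f_a\in[0,1]^N$ and $J_L(\nu,\tilde f_a)\le\rho J_a$.

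In both cases,
$$\langle\nu,\tilde f_a\rangle+J_L(\nu,\tilde f_a)\le\tfrac12,\qquad\langle\nu^a,\tilde f_a\rangle=\tfrac12+\frac{(g_a(f_a)-J_a)_+}{1+2\tau_a}.$$
Substituting in (2) gives (1). ∎

### A.3 Proof of Theorem 3

The inequality $V_T\le B_T$ is part of Lemma 1. A prior involves finitely many policies, and discarding the others cannot increase $V_T$. So for the other inequality we may assume $\Theta=[N]$. Lemma 4 with $L=v_{n-1}$ and $\tau_a=\frac12$ gives
$$\sum_ap_ag_a(f_a)\le2\big(v_n(\nu)-v_{n-1}(\nu)\big)+\sum_ap_aJ_{v_{n-1}}(\nu,f_a).$$
Since $J\ge0$, Lemma 2 with $W_n=v_n$ yields $B_T\le2V_T$.

For sharpness, take $T=1$, one context, $N\ge2$ policies and $K=2N$. Let $\pi_\theta$ be uniform on $A_\theta=\{\theta\}\cup\{N+b:b\in[N],\,b\ne\theta\}$. Playing uniformly on $\{N+1,\dots,2N\}$ shows that $V_1\le1/N$.

Now draw $\theta$ uniformly and let the reward vector be the indicator of $A_\theta$. Every other policy earns $1-2/N$. Hence $B_1\ge(1-1/N)\,2/N$, and $B_1/V_1\to2$ as $N\to\infty$. ∎

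### A.4 A bound for finite classes

For $u,u'\in[0,1]$ let $\mathrm{bc}(u,u')=\sqrt{uu'}+\sqrt{(1-u)(1-u')}$. We will use the inequalities
$$\mathrm{bc}(u,u')\le\sqrt{1-(u-u')^2},\tag{3}$$
$$1-\mathrm{bc}(u,u')\le\frac{(u-u')^2}{2(1-4\tau^2)}\quad\text{if }|u-\tfrac12|,\,|u'-\tfrac12|\le\tau<\tfrac12.\tag{4}$$
To prove them, write $u=\sin^2\alpha$ and $u'=\sin^2\alpha'$ with $\alpha,\alpha'\in[0,\pi/2]$. Then $\mathrm{bc}=\cos(\alpha-\alpha')$ and $u-u'=\sin(\alpha+\alpha')\sin(\alpha-\alpha')$, which gives (3). For (4), use $1-\cos z\le z^2/2$ and $d\alpha/du=(4u(1-u))^{-1/2}$.

Let $S(\nu)=\sum_\theta\sqrt{\nu_\theta}$ on $\Delta_N$. With $\mu=\langle\nu,f\rangle$, we have
$$J_S(\nu,f)=\sum_\theta\sqrt{\nu_\theta}\,\big(1-\mathrm{bc}(f(\theta),\mu)\big).\tag{5}$$

**Lemma 9.** Every class of $N$ policies has $B_T\le\sqrt{NT}$.

*Proof.* Take $W_n=\sqrt n\,S$. Put $\beta=\sqrt{n-1}$ and $h_a=f_a-\langle\nu,f_a\rangle$. By (3), (5) and $p_a\ge\nu_\theta\pi_a(\theta)$,
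$$\sum_ap_a\big[g_a(f_a)-\beta J_S(\nu,f_a)\big]\le\sum_{\theta,a}\nu_\theta\pi_a(\theta)\Big[h_a(\theta)-\beta\sqrt{\nu_\theta}\Big(1-\sqrt{1-h_a(\theta)^2}\Big)\Big].$$
By Cauchy–Schwarz, the last bracket is at most $\sqrt{1+\beta^2\nu_\theta}-\beta\sqrt{\nu_\theta}$. The right-hand side is therefore at most
$$\sum_\theta\frac{\nu_\theta}{\sqrt{1+\beta^2\nu_\theta}+\beta\sqrt{\nu_\theta}}\le\frac{S(\nu)}{\sqrt{1+\beta^2}+\beta}=W_n(\nu)-W_{n-1}(\nu).$$
Lemma 2 gives $B_T\le\sqrt T\sup S=\sqrt{NT}$. ∎

### A.5 Proof of Theorem 5

Below, $C$ denotes constants that depend only on $N$. Set
$$\delta=T^{-1/10},\qquad\tau=T^{-2/5}/8,\qquad\gamma=T^{-2},\qquad\kappa=(1+\delta)(1+2\tau).$$
Fix a smooth density $\varphi_0$ on $\mathbb R$ supported in $[0,1]$. Let $\xi\in[1,1+\delta]^N$ have independent coordinates with density $\varphi(y)=\delta^{-1}\varphi_0((y-1)/\delta)$. For $n\le T$ define
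$$W_n(\nu)=\mathbb E\,v_n(\nu\xi).$$
These are nonnegative, $2T$-Lipschitz potentials, and $W_T\le(1+\delta)V_T$ on $\Delta_N$. Fix $1\le n\le T$, $\nu\in\Delta_N$ and a context, and abbreviate $J(f)=J_{W_{n-1}}(\nu,f)$.

**Step 1: recentering.** We claim that if $\|h\|\le\tau$, $0<\mu<1$ and $\mu+h\in[0,1]^N$, then
$$J(\tfrac12+h)\le J(\mu+h)+C\sqrt T\,\delta^{-3}\|h\|^3.\tag{6}$$

The function $F(u)=W_{n-1}(\nu(1+u))$ is concave on $\{u\ge-1\}$. For $\|u\|\le\frac12$,
$$F(u)=\int v_{n-1}(\nu y)\prod_\theta\frac1{1+u_\theta}\,\varphi\Big(\frac{y_\theta}{1+u_\theta}\Big)\,dy.$$
On the support of the integrand, $0\le v_{n-1}(\nu y)\le3\sqrt{NT}$ by Lemmas 1, 4 and 9. For $k\le3$, the $k$-th derivative in $u_\theta$ of the $\theta$-th factor has $L^1(dy_\theta)$ norm at most $C\delta^{-k}$. So the third partial derivatives of $F$ are bounded by $C\sqrt T\delta^{-3}$.

Let $D(u)=F(0)+\langle\nabla F(0),u\rangle-F(u)$. This function is convex and nonnegative, and $D(0)=0$. By Taylor's theorem there are a nonnegative quadratic form $Q$ and $M=C\sqrt T\delta^{-3}$ such that $|D(u)-Q(u)|\le M\|u\|^3$ for $\|u\|\le\frac12$. Homogeneity gives
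$$J(\mu+h)=\mu D\big(h/\mu\big)+(1-\mu)D\big(-h/(1-\mu)\big).$$

For $\mu\in[\frac14,\frac34]$, this is within $32M\|h\|^3$ of $Q(h)/(\mu(1-\mu))$. The latter is at least $4Q(h)$, with equality at $\mu=\frac12$. For $\mu<\frac14$, convexity gives
$$J(\mu+h)\ge\mu D(h/\mu)\ge\tfrac14D(4h)\ge4Q(h)-16M\|h\|^3.$$
The case $\mu>\frac34$ is symmetric. This proves (6).

**Step 2: equalization after smoothing.** We claim that if $\|h_a\|\le\tau$ for all $a$, then
$$\sum_ap_a\big[g_a(h_a)-4\delta\|h_a\|-J(\tfrac12+h_a)\big]\le\kappa\big(W_n(\nu)-W_{n-1}(\nu)\big).\tag{7}$$

Fix $\xi$, and let $s=\langle\nu,\xi\rangle\in[1,1+\delta]$ and $\nu'=\nu\xi/s$. Primes denote quantities computed from $\nu'$. Apply (1) at $\nu'$ with $L=v_{n-1}$ and multiply by $s$:
$$\sum_ap'_a\big(s\,g'_a(h_a)-J_{v_{n-1}}(\nu\xi,\tfrac12+h_a)\big)_+\le(1+2\tau)\big(v_n(\nu\xi)-v_{n-1}(\nu\xi)\big).$$
We have $p'_a\ge p_a/(1+\delta)$. The density of $\nu'$ with respect to $\nu$ lies in $[(1+\delta)^{-1},1+\delta]$, and so does that of $(\nu')^a$ with respect to $\nu^a$. Hence $|g'_a(h_a)-g_a(h_a)|\le2\delta\|h_a\|$. Since $|g_a'(h_a)|\le2\|h_a\|$, we get $s\,g'_a(h_a)\ge g_a(h_a)-4\delta\|h_a\|$.

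Substitute these bounds, then drop the positive parts and average over $\xi$. This gives (7).

**Step 3: strong signals are rare.** For arbitrary $f_a\in[0,1]^N$, define
$$\mu_a=\langle\nu,f_a\rangle,\qquad h_a(\theta)=(f_a(\theta)-\mu_a)\,\mathbf 1\{\nu_\theta\ge\gamma\}.$$
Note that $h_a=0$ if $\mu_a\in\{0,1\}$. Let $\Psi(\nu)=\sum_\theta\ln(1+\nu_\theta/\gamma)$ on $\Delta_N$. Let $\nu^+$ be the posterior after a coin of bias $f_a(\theta)$, and put $Y_\theta=(\nu^+_\theta+\gamma)/(\nu_\theta+\gamma)$. Then $\mathbb EY_\theta=1$ and
$$\mathbb E|Y_\theta-1|=\frac{2\nu_\theta|f_a(\theta)-\mu_a|}{\nu_\theta+\gamma}\ge|h_a(\theta)|.$$
Pinsker's inequality gives $\mathbb E[-\ln Y_\theta]\ge\frac12(\mathbb E|Y_\theta-1|)^2$. Summing over $\theta$,
$$\|h_a\|^2\le2J_\Psi(\nu,f_a).\tag{8}$$

**Step 4: summation.** The vectors $f_a$ and $\mu_a+h_a$ lie in $[0,1]^N$. They differ only on $\{\theta:\nu_\theta<\gamma\}$, which has mass at most $N\gamma$. Using $\sum_ap_a\nu^a=\nu$ and the Lipschitz bound on $W_{n-1}$,
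$$\sum_ap_ag_a(f_a)\le\sum_ap_ag_a(h_a)+2N\gamma,\qquad J(\mu_a+h_a)\le J(f_a)+4TN\gamma.$$

For actions with $\|h_a\|>\tau$, use $g_a(h_a)\le2\|h_a\|^2/\tau$, and replace $h_a$ by $0$ in (7). For the other actions, use (6) and $4\delta\|h_a\|\le2\delta\sqrt T\|h_a\|^2+2\delta/\sqrt T$. Since $J\ge0$ and $\kappa\ge1$, we obtain
$$\sum_ap_ag_a(f_a)\le\kappa\Big[W_n(\nu)-W_{n-1}(\nu)+\sum_ap_aJ(f_a)\Big]+\Lambda\sum_ap_a\|h_a\|^2+\frac{2\delta}{\sqrt T}+\frac{6N}T,$$
where $\Lambda=2/\tau+2\delta\sqrt T+C\sqrt T\delta^{-3}\tau\le CT^{2/5}$.

Insert (8), and apply Lemma 2 once to $(W_n)$ and once to the constant sequence $\Psi$:
$$B_T\le\kappa(1+\delta)V_T+2\Lambda N\ln(1+T^2)+2\delta\sqrt T+6N.$$
Finally, $(\kappa(1+\delta)-1)V_T\le C\delta\sqrt T=CT^{2/5}$ by Lemma 9. ∎

### A.6 Proof of Theorem 7

Here $\Theta=[K]$ and $p_a=\nu_a$. For $\nu_a>0$ we have $g_a(f)=f(a)-\langle\nu,f\rangle$. Write $\beta=\sqrt{n-1}$.

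**Upper bounds.** Lemma 9 gives $B_T\le\sqrt{KT}$. For $K=2$, let $w=\sqrt{\nu_1\nu_2}$ and $W_n=\sqrt n\,w$. Let $a'$ be the arm other than $a$, and put $d_a=f_a(a)-f_a(a')$. Then
$$p_ag_a(f_a)=w^2d_a,\qquad J_w(\nu,f_a)=w\big(1-\mathrm{bc}(f_a(1),f_a(2))\big).$$
By (3) and two applications of Cauchy–Schwarz,
$$\begin{aligned}\sum_ap_a\big[g_a(f_a)-\beta J_w(\nu,f_a)\big]&\le w\sum_a\Big[wd_a+\beta\nu_a\sqrt{1-d_a^2}\Big]-\beta w\\&\le w\sum_a\sqrt{\nu_a}\sqrt{\nu_{a'}+\beta^2\nu_a}-\beta w\\&\le\big(\sqrt{1+\beta^2}-\beta\big)w=W_n(\nu)-W_{n-1}(\nu).\end{aligned}$$
Lemma 2 gives $B_T\le\frac12\sqrt T$.

**A consequence of Lemma 4.** Let $L\le v_{n-1}$ be a potential. Suppose that $\|h_a\|\le\tau_a$ and $g_a(h_a)\ge0$ for all $a$, and that
$$J_L(\nu,\tfrac12+h_a)\le\frac{g_a(h_a)}{2(1-4\tau_a^2)}\quad\text{whenever }\tau_a\le\tfrac14.\tag{9}$$
Then
$$v_n(\nu)\ge L(\nu)+\tfrac12\sum_ap_a\,g_a(h_a)\,(1-4\tau_a).\tag{10}$$
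Indeed, if $\tau_a>\frac14$, the $a$-th term is nonpositive and we take $f_a=\frac12$ in (1). Otherwise we take $f_a=\frac12+h_a$ and use
$$\frac{1-8\tau_a^2}{(1-4\tau_a^2)(1+2\tau_a)}\ge(1-2\tau_a)^2\ge1-4\tau_a.$$

In the two inductions below, continuity lets us assume that all $\nu_a>0$. We also use $\beta+1/(2\beta)\ge\sqrt n$.

**Lower bound for two arms.** We show that $v_n\ge\sqrt n\,w-e_n$ on $\Delta_2$, where $e_n=\frac12+\sum_{m=1}^{n-1}1/m$. For $n=1$ the right-hand side is nonpositive.

For $n\ge2$, take $L=\beta w-e_{n-1}$ and
$$h_a(a)=-h_a(a')=\tau_a=\frac w{2\beta\nu_a}.$$
Then $g_a(h_a)=2\nu_{a'}\tau_a=4\beta w\tau_a^2$, so (4) gives (9). By (10),
$$v_n(\nu)\ge L(\nu)+\sum_a\Big[\frac{w\nu_{a'}}{2\beta}-\frac{\nu_{a'}^2}{\beta^2}\Big]\ge\sqrt n\,w-e_n.$$
Evaluate at the uniform $\nu$ and use $e_T\le\frac32+\ln T$.

**Lower bound for $K$ arms.** We show that $v_n\ge\sqrt n\,(S-1)-e_n$ on $\Delta_K$ for $n\ge K$, where now $e_n=K+2K\sum_{m=K}^{n-1}1/m$. For $n=K$ the right-hand side is nonpositive.

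For $n>K$, take $L=\beta(S-1)-e_{n-1}$ and
$$\omega_a=\frac{\nu_a^{3/2}}{\sum_b\nu_b^{3/2}},\qquad h_a(b)=\frac{\sqrt{\nu_b}}{\beta\nu_a}\big(\mathbf 1\{b=a\}-\omega_a\big),\qquad\tau_a=\frac1{\beta\sqrt{\nu_a}}.$$
Since $\nu_a\sqrt{\nu_b}\le\sum_c\nu_c^{3/2}$, we have $\|h_a\|\le\tau_a$. Direct calculation gives
$$\langle\nu,h_a\rangle=0,\qquad g_a(h_a)=\frac{1-\omega_a}{\beta\sqrt{\nu_a}}=\beta\sum_b\sqrt{\nu_b}\,h_a(b)^2.$$
So (4) and (5) give (9). By (10), together with $\sum_a\omega_a\sqrt{\nu_a}\le1\le S(\nu)$,
$$v_n(\nu)\ge L(\nu)+\frac{S(\nu)-1}{2\beta}-\frac{2K}{\beta^2}\ge\sqrt n\,(S(\nu)-1)-e_n.$$
Evaluate at the uniform $\nu$ and use $e_T\le K+2+2K\ln(T/K)\le2K\ln(eT/K)$. ∎

### A.7 Proof of Theorem 8

Fix $0<\epsilon<1/10$. It suffices to prove the bounds with $O(\epsilon)$ in place of $\epsilon$.

**Upper bound.** Suppose that a nonnegative potential $W$ always satisfies
$$\Big(\sum_ap_ag_a(f_a)\Big)^2\le\Gamma\sum_ap_aJ_W(\nu,f_a).\tag{11}$$
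Then Lemma 2 and Cauchy–Schwarz give $B_T\le\sqrt{\Gamma\,T\sup_{\Delta_N}W}$.

*Case $K\le1/\epsilon$.* Let $W$ be Shannon entropy, as in Russo and Van Roy (2016). Pinsker's inequality gives $J_W(\nu,f)\ge2\operatorname{Var}_\nu f$. Also
$$|p_ag_a(f)|=|\operatorname{Cov}_\nu(\pi_a,f)|\le\sqrt{p_a(1-p_a)\operatorname{Var}_\nu f}.$$
Since $\sum_a(1-p_a)=K-1$, (11) holds with $\Gamma=(K-1)/2$. We conclude using $\sup W=\ln N\le\ln(N/K)+\ln(1/\epsilon)$.

*Case $K>1/\epsilon$.* Let $c=8/(\epsilon^3K)$, $\psi(y)=2y\ln(1+\sqrt{c/y})$ and $W(\nu)=\sum_\theta\psi(\nu_\theta)$ on $\Delta_N$. Jensen's inequality gives
$$0\le W\le2\ln(1+\sqrt{cN})=\ln(N/K)+O(\ln(1/\epsilon)).$$
With $s=\sqrt{y/c}$,
$$-y\psi''(y)=\frac{2+s}{2(1+s)^2}\ge\frac1{1+2s}.\tag{12}$$

Put $h_a=f_a-\langle\nu,f_a\rangle$. Fix $a$ and $\theta$ with $z=\nu_\theta>0$ and $h_a(\theta)\ne0$. The posterior weight $Y=\nu_\theta^+$ has mean $z$ and takes two values $z-d$ and $z+u$, with $d\le z$. Moreover,
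$$\mathbb E(Y-z)_+=\frac{ud}{u+d}=z|h_a(\theta)|.$$
Let $Y'$ have mean $z$ and take the values $z-d$ and $z+\min(u,z/\epsilon)$. Concavity gives $\mathbb E\psi(Y)\le\mathbb E\psi(Y')$, and $d\le z$ gives $\mathbb E(Y'-z)_+\ge z|h_a(\theta)|/(1+\epsilon)$.

By (12), the function $\psi(y)+y\ln y/(1+\epsilon\sqrt{Kz})$ is concave on $[0,2z/\epsilon]$. Pinsker's inequality gives $\mathbb E[Y'\ln Y']-z\ln z\ge2(\mathbb E(Y'-z)_+)^2/z$. Combining these facts and summing over $\theta$,
$$J_W(\nu,f_a)\ge\frac2{(1+\epsilon)^2}\sum_\theta\frac{\nu_\theta h_a(\theta)^2}{1+\epsilon\sqrt{K\nu_\theta}}.$$
Since $\pi_a(\theta)\sqrt{\nu_\theta}\le\sqrt{p_a}$, we also have
$$\sum_{a:\,p_a>0}\ \sum_\theta\frac{\nu_\theta\pi_a(\theta)^2(1+\epsilon\sqrt{K\nu_\theta})}{p_a}\le\sum_a\big(1+\epsilon\sqrt{Kp_a}\big)\le(1+\epsilon)K.$$
Apply Cauchy–Schwarz to $\sum_ap_ag_a(f_a)=\sum_{a,\theta}\nu_\theta\pi_a(\theta)h_a(\theta)$. This gives (11) with $\Gamma=(1+\epsilon)^3K/2$. As $K\le(K-1)/(1-\epsilon)$, the upper bound follows.

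**Lower bound.** By Theorem 5, it suffices to bound $B_T$ from below. Draw $\theta$ uniformly, and define $\Delta>0$ and $\lambda$ by
$$\lambda=2\epsilon(1+5\epsilon)^4\Delta^2\,\frac{K-1}{K^2}=\frac{\epsilon(1-\epsilon)\ln(N/K)}T.$$
Thus $\Delta\to0$ as $T\to\infty$. The contexts will be functions of the observed history, so they reveal nothing further about $\theta$. Let $Z_t=\sum_\theta\nu_t(\theta)^{1+\epsilon}$. Once $Z_t>\epsilon(\epsilon/K)^\epsilon$, the adversary stops and pays reward $\frac12$ on all actions.

Before it stops, the experts of weight above $\epsilon/K$ have total mass $m\le\epsilon$. They recommend the uniform distribution. Assign the other experts one at a time to the currently lightest of $K$ groups $G_1,\dots,G_K$, and let group $G_a$ recommend action $a$. The group masses $q_a$ differ by at most $\epsilon/K$, and $p_a=q_a+m/K$. Hence
$$\frac{1-2\epsilon}K\le q_a\le p_a\le\frac{1+\epsilon}K.$$

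Action $a$ has a Bernoulli reward with mean $\frac12+h_a(\theta)$, where $h_a=\Delta(\mathbf 1_{G_a}-q_a)$. The conditional regret of Thompson sampling in this round is
$$\Delta\sum_aq_a(1-p_a)\ge(1-\epsilon)^2\Delta\,\frac{K-1}K.$$

After action $a$, the posterior is $\nu_t(1\pm2h_a)$, each with probability $\frac12$. For $\theta\in G_b$ we have $\sum_ah_a(\theta)^2=\Delta^2(1-2q_b+\sum_aq_a^2)$. For $\theta$ in no group, this sum is $\Delta^2\sum_aq_a^2$. Both are at most $\Delta^2(K-1+5\epsilon)/K$, so
$$\sum_ap_ah_a(\theta)^2\le(1+\epsilon)(1+5\epsilon)\Delta^2\,\frac{K-1}{K^2}.$$
For small $|y|$,
$$\tfrac12\big[(1+y)^{1+\epsilon}+(1-y)^{1+\epsilon}\big]\le1+\tfrac12\epsilon(1+\epsilon)^2y^2.$$
Therefore $\mathbb E[Z_{t+1}\mid H_t]\le e^\lambda Z_t$ when $T$ is large. By the maximal inequality for nonnegative supermartingales, the adversary stops within $T$ rounds with probability at most
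$$\frac{N^{-\epsilon}e^{\lambda T}}{\epsilon(\epsilon/K)^\epsilon}=\epsilon^{-1-\epsilon}(N/K)^{-\epsilon^2}.$$
This is at most $\epsilon$ once $N/K\ge\rho_0(\epsilon)$. Rounds after stopping contribute zero regret, so
$$B_T\ge(1-\epsilon)^3\,T\Delta\,\frac{K-1}K=\frac{(1-\epsilon)^{7/2}}{(1+5\epsilon)^2}\sqrt{\frac{(K-1)\,T\ln(N/K)}2}.$$
The error term in Theorem 5 is $o(\sqrt T)$ for fixed $N$, which completes the proof. ∎
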